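# Asymptotic Characterisation of Robust Empirical Risk Minimisation with Outliers in Both Features and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ridge-regularised robust regression when the number of samples $n$ and the dimension $d$ grow proportionally. Vilucchio, Troiani, Erba and Krzakala computed the limiting errors of the $\ell_2$, $\ell_1$ and Huber losses for Gaussian features and contaminated labels. For positive regularisation, we extend their theorem to every design with i.i.d. entries whose row sums converge in law, subject to one integrability condition on the loss. This covers sparse designs, entries of infinite variance or infinite mean, and features hit by gross errors of arbitrary distribution. The limit is described by self-consistent equations driven by the Lévy–Khintchine triple of the entries, and these reduce to the six known equations in the Gaussian case. We then show that feature outliers change the answer to the consistency question. With any positive mean number of corrupted entries per sample, the Huber and $\ell_1$ estimators no longer align with the teacher at large sample complexity, while the $\ell_2$ estimator still does.

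## 1. Introduction

A training set can be corrupted in its labels or in individual cells of its feature matrix. Both kinds of outlier are classical in robust statistics [2, 3]. In the regime $n/d\to\alpha$, Vilucchio, Troiani, Erba and Krzakala [1] analysed the first kind. Their main result (Theorem 4.1 there) expresses the errors of empirical risk minimisation (ERM) through six scalar equations. They deduce that as $\alpha\to\infty$ the estimator always finds the direction of the teacher, so that only its norm can be wrong.

Their features are Gaussian. Universality theorems carry such formulas over to designs in which each cell contributes negligibly to a prediction. A cell outlier is exactly a failure of this property: one entry moves a prediction by an amount of order one. The fields acting on the weights are then non-Gaussian and nonlinear.

The paper makes the following contributions.

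- **Exact asymptotics for general i.i.d. designs.** We determine the limiting joint distribution of teacher and student weights, and hence the errors. The design need only have row sums that converge in law, together with an integrability condition on the loss at one reference vector. No moment of the feature corruption is required. The loss is the square loss or any coercive convex Lipschitz function.
- **The equations determine the answer.** We prove that they have a solution and that all solutions give the same errors. A nonsmooth loss on a design with no Gaussian component is handled by smoothing, with an explicit error bound.
- **Norm calibration can fail.** With cell outliers, the angle between the teacher and the Huber or $\ell_1$ estimator stays bounded away from zero as $\alpha\to\infty$. For the $\ell_2$ loss it vanishes.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the characterisation, and Section 5 applies it to consistency. All proofs are in the Appendix.

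## 2. Related works

Exact asymptotics for convex M-estimation have been obtained by leave-one-out arguments [4], message passing [5] and Gaussian comparison [6, 7]. The theorem of [1] specialises [7]. More recent work treats non-convex losses, still with Gaussian features [11, 12].

Universality is proved under moment or pointwise normality assumptions in [4, 8, 9]. Elliptical designs, in which a whole row is multiplied by a random scale, are treated in [4, 10]. Further non-Gaussian designs are studied in [13, 14]. To our knowledge, none of these results covers a design whose entries have a nonzero Lévy measure. The work closest in subject is that of Takanami, Takahashi and Kabashima [15] on ERM with entrywise heavy-tailed data. As far as we know it proceeds by the methods of statistical physics, and we claim no priority for predictions in that setting.

The linear side of the problem is better understood. Spectra of heavy-tailed and Lévy–Khintchine matrices are described in [16, 17, 18], and a diluted quadratic model is solved in [19]. These analyses rest on resolvents, which do not describe the minimiser of a robust loss.

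Our equations are of cavity type [20]. The proof uses Huber's device of reading the law of a one-dimensional minimiser from the sign of its score [2]. It also uses the coupling of two solutions of a distributional recursion [21] and the mass-transport principle [22]. The step that handles all tails at once is to condition on the noise after it has absorbed a new row or column. This makes the cavity field an exact sum of independent variables.

## 3. Data and noise model

The teacher is $w^\star\sim\mathcal N(0,I_d)$. Each cell of the design is a pair $\mathbf x_{ij}=(x^\star_{ij},x_{ij})$: the teacher uses $x^\star_{ij}$, and the student observes $x_{ij}$. The cells are i.i.d. with a law $P_d$ on $\mathbb R^2$, which includes the normalisation. We write $X=(x_{ij})$, with rows $X_i$.

The labels follow the model of [1]:
$$
y_i=\beta_i\sum_j x^\star_{ij}w^\star_j+e_i,\qquad e_i\sim\mathcal N(0,\Delta_i). \tag{1}
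$$
The type $(\beta_i,\Delta_i)$ equals $(1,\Delta_{\rm IN})$ with probability $1-\epsilon$ and $(\beta_{\rm OUT},\Delta_{\rm OUT})$ with probability $\epsilon$. Both variances are positive and $\beta_{\rm OUT}\ge0$. The teacher, the cells and the triples $(\beta_i,\Delta_i,e_i)$ are independent. For $\lambda>0$ the estimator is
$$
\hat w=\arg\min_w\ \sum_{i=1}^n\rho(y_i-X_iw)+\frac\lambda2\|w\|^2 . \tag{2}
$$

The loss $\rho$ is either $r^2/2$, or a nonnegative convex $a$-Lipschitz function tending to infinity at $\pm\infty$. Let $\rho^*$ be its convex conjugate and $\mathcal I\ni0$ the interior of the domain of $\rho^*$. We call $\rho$ *smooth* if $\rho'$ is $1/\kappa$-Lipschitz for some $\kappa>0$, and otherwise put $\kappa=0$. Thus $\kappa=1$ for $\ell_2$ and Huber, and $\kappa=0$ for $\ell_1$.

We make two assumptions.

- **(A1)** The sum $\sum_{j\le d}\mathbf x_{1j}$ converges in law as $d\to\infty$.
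- **(A2)** For some constant $c_0$, the variables $\rho(y_1-c_0X_1w^\star)$ are uniformly integrable in $d$.

Put $\nu_d=d\,P_d$. By the classical theory of triangular arrays [23, Ch. 15], (A1) provides a drift $\mathbf b$, a covariance matrix $\Gamma=\begin{pmatrix}g_{\star\star}&g_\star\\ g_\star&g\end{pmatrix}$ and a Lévy measure $\nu$ such that
$$
\int\varphi\,d\nu_d\to \mathbf b\cdot\nabla\varphi(0)+\tfrac12\operatorname{tr}\big(\Gamma\nabla^2\varphi(0)\big)+\int\big[\varphi(\mathbf x)-\mathbf x\cdot\nabla\varphi(0)1_{|\mathbf x|\le1}\big]\,d\nu \tag{3}
$$
for every bounded $C^2$ function with $\varphi(0)=0$. Moreover,
$$
\lim_{M\to\infty}\sup_d\nu_d(|\mathbf x|>M)=0,\qquad \Big|\int_{|\mathbf x|\le M}\mathbf x\,d\nu_d\Big|+\int_{|\mathbf x|\le M}|\mathbf x|^2d\nu_d\le C_M. \tag{4}
$$

**Example 1 (finite variance).** Let $x^\star=x=\chi/\sqrt d$, where $\chi$ has mean zero and variance one. Then $\mathbf b=0$, $\nu=0$, and all entries of $\Gamma$ equal $1$. The label converges in law together with its second moment, so (A2) holds with $c_0=0$. Gaussian $\chi$ is the setting of [1].

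**Example 2 (cell outliers).** Let $x^\star\sim\mathcal N(0,1/d)$ and $x=x^\star+o$. The independent error $o$ is zero with probability $1-p/d$, and otherwise has an arbitrary law $\mu$ on $\mathbb R\setminus\{0\}$. A sample then has $p$ corrupted cells on average. Here $\Gamma$ is as in Example 1, $\nu=p\,\delta_0\otimes\mu$, and (A2) holds with $c_0=0$.

**Example 3 (power laws).** Let $x^\star=x=d^{-1/\gamma}\chi$, where $\chi$ is symmetric, $\mathbb P(|\chi|>t)\sim t^{-\gamma}$ and $0<\gamma<2$. Then $\Gamma=0$, and $\nu$ has density $\frac\gamma2|x|^{-1-\gamma}$ on the diagonal. If $\beta_{\rm OUT}=1$, (A2) holds with $c_0=1$. For Lipschitz losses and $\gamma>1$, it holds for every $\beta_{\rm OUT}$ with $c_0=0$.

The estimation error is $E_{\rm estim}=\|\hat w-w^\star\|^2/d$. The generalisation error $E_{\rm gen}$ is the mean square error on a fresh sample from (1) whose cells are i.i.d. and centred, with covariance $\Omega/d$. In [1] all entries of $\Omega$ equal $1$.

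## 4. Characterisation of the performance of ERM estimators

**Order parameters.** The unknowns are the laws of two random pairs, $(w^\star,W)$ and $(\beta,U)$. In these pairs $w^\star$ is a scalar standard Gaussian and $\beta$ is distributed as $\beta_1$. The random functions $W,U:\mathbb R\to\mathbb R$ are nondecreasing, Lipschitz with a deterministic constant, and square integrable at $0$.

One should think of $W(h)$ as a weight subjected to an extra field $h$, and of $U(t)$ as the score $\rho'$ of a sample whose label is shifted by $t$. Set
$$
\begin{aligned}
m&=\mathbb E[w^\star W(0)],& q&=\mathbb E[W(0)^2],&\Sigma&=\partial_h\mathbb E[W(h)]\big|_{0},\\
\hat m&=\alpha\,\partial_t\mathbb E[\beta U(t)]\big|_{0},&\hat q&=\alpha\,\mathbb E[U(0)^2],&\hat\Sigma&=\alpha\,\partial_t\mathbb E[U(t)]\big|_{0}.
\end{aligned}\tag{5}
$$
We require the derivatives to exist if $g>0$; they do not enter the equations if $g=0$. We also require $\kappa+g\Sigma>0$.

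**Self-consistent equations.** Let $(\mathbf x_k)$ be a Poisson process of intensity $\alpha\nu$, marked with independent copies $(\beta_k,U_k)$ of $(\beta,U)$. Let $(\mathbf x_l)$ be a Poisson process of intensity $\nu$, marked with copies $(w_l^\star,W_l)$ of $(w^\star,W)$. Take a fresh $w^\star$, a fresh type $(\beta,\Delta)$ and standard Gaussians $\xi,\xi'$, all independent. Define
$$
\begin{aligned}
H(w)&=g_\star\hat m\,w^\star-g\hat\Sigma\,w+\sqrt{g\hat q}\;\xi+\sum_k x_k\,U_k(\beta_kx_k^\star w^\star-x_kw),\\
T(u)&=\sqrt\zeta\;\xi'-g\Sigma\,u+\sum_l\big[\beta x_l^\star w_l^\star-x_lW_l(x_lu)\big],
\end{aligned}\tag{6}
$$
where $\zeta=\Delta+g_{\star\star}\beta^2-2g_\star\beta m+gq$.

The sums are compensated in the usual way. Let $b_\eta$ be the second coordinate of $\mathbf b-\int_{\eta<|\mathbf x|\le1}\mathbf x\,d\nu$. Keep only the points with $|\mathbf x|>\eta$, add $\alpha b_\eta\mathbb EU(0)$ to the first sum and $-b_\eta\mathbb EW(0)$ to the second, and let $\eta\downarrow0$. For symmetric cells $b_\eta=0$, and in Example 2 the result is the ordinary finite sum.

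The functions $H$ and $T$ are continuous and nonincreasing. We define the *update* $(\widetilde W,\widetilde U)$ through the unique roots
$$
w=\widetilde W(h)\iff\lambda w=h+H(w),\qquad u=\widetilde U(t)\iff u\in\partial\rho\big(t+T(u)\big). \tag{7}
$$
The self-consistent equations are
$$
(w^\star,\widetilde W(h))\overset{\rm law}=(w^\star,W(h)),\qquad(\beta,\widetilde U(t))\overset{\rm law}=(\beta,U(t))\qquad\text{for all }h,t\in\mathbb R. \tag{8}
$$

**Theorem 4.1.** *Assume (A1) and (A2), let $\lambda>0$, and let $n/d\to\alpha\in(0,\infty)$.*

1. *The empirical law $\frac1d\sum_j\delta_{(w_j^\star,\hat w_j)}$ converges in probability, in the Wasserstein distance $\mathcal W_2$, to a deterministic law $\pi$. This law depends on the cells only through $(\mathbf b,\Gamma,\nu)$.*
2. *Suppose that $\rho$ is smooth or that $g>0$. Then (8) has a solution, and for every solution $\pi$ is the law of $(w^\star,W(0))$. In particular, in probability,*
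$$
E_{\rm estim}\to1-2m+q,\qquad E_{\rm gen}\to\mathbb E\Delta+\Omega_{11}\mathbb E\beta^2-2\Omega_{12}\,m\,\mathbb E\beta+\Omega_{22}\,q .
$$
3. *In the remaining case, let $\rho_k$ be the smooth loss with conjugate $\rho^*(u)+u^2/(2k)$. Then $\pi$ is within $\mathcal W_2$-distance $a\sqrt{\alpha/(\lambda k)}$ of the law that part 2 gives for $\rho_k$.*

In Example 1 the Poisson sums vanish and $\widetilde W(h)=(h+\hat mw^\star+\sqrt{\hat q}\,\xi)/(\lambda+\hat\Sigma)$. Hence
$$
m=\frac{\hat m}{\lambda+\hat\Sigma},\qquad q=\frac{\hat m^2+\hat q}{(\lambda+\hat\Sigma)^2},\qquad\Sigma=\frac1{\lambda+\hat\Sigma}.
$$
For the three losses of [1], $\widetilde U(t)$ is $(t+\sqrt\zeta\,\xi')/(\kappa+\Sigma)$ clipped to $[-a,a]$, with $a=\infty$ for $\ell_2$ and $a=1$ for $\ell_1$. Inserting this in (5) gives the three loss-dependent equations of [1]. For $\lambda>0$, their characterisation is therefore a special case of Theorem 4.1. The proof of Theorem 4.1 occupies Appendices A.1–A.5.

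## 5. Consistency of the direction under cell outliers

The smallest estimation error obtainable by rescaling $\hat w$ converges to $1-m^2/q$. For Gaussian features, Theorem 5.1 of [1] shows that $m/\sqrt q\to1$ as $\alpha\to\infty$ for all three losses, in line with the classical theory of [25]. An oracle calibration of the norm then gives a consistent estimator. Cell outliers separate the losses.

**Theorem 5.1.** *In Example 2, let $p>0$ and $\epsilon<1$, and let $\mu$ be symmetric with bounded support. Let $\alpha\to\infty$ after $n,d\to\infty$, with any regularisation satisfying $c\le\lambda\le C\alpha$ for some constants $c,C>0$.*

- *For the $\ell_2$ loss, $m/\sqrt q\to1$.*
- *For each fixed Lipschitz loss, including $\ell_1$ and Huber with any fixed scale, $\limsup m/\sqrt q<1$. No rescaling of the estimator is consistent.*

The proof, in Appendix A.6, shows the mechanism. Along subsequences, the weights converge to $s(w^\star)$, where
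$$
D\,s(w^\star)+\Psi\big(s(w^\star)\big)=\hat m_0w^\star,\qquad\Psi(w)=p\int x\,\bar U(xw)\,\mu(dx). \tag{9}
$$
Here $D,\hat m_0>0$, and $\bar U$ is the limit of $\mathbb EU(\cdot)$. The corrupted cells thus act as an extra penalty with derivative $\Psi$. For the square loss this is a ridge penalty, which changes only the norm. For a robust loss $\Psi$ is bounded, so the penalty resembles a smoothed lasso and distorts the direction.

## 6. Concluding remarks

The Gaussian equations of [1] belong to a family indexed by infinitely divisible laws, and this family describes ERM on i.i.d. designs well outside the Gaussian universality class. Within it, the boundedness of the score protects against label outliers but biases the direction under cell outliers.

Our proof needs $\lambda>0$, so it says nothing about the endpoint $\lambda=0$ that appears in the statement of [1]. It gives no rate in $d$. The Bayes-optimal errors for these designs, and the case of dependent cells, are not addressed here.

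## Appendix A. Mathematical details

Constants $c,C>0$ may change from line to line. We first study a perturbed problem, in which $f\cdot w$ is subtracted from the risk (2) for independent fields $f_j\sim\mathcal N(0,\varsigma)$. Correspondingly, $g\hat q$ is replaced by $g\hat q+\varsigma$ in (6). Sections A.1 and A.2 allow any $\varsigma\ge0$.

### A.1 Claim: elementary properties of the update

**Cutoff.** Let $H_\eta,T_\eta$ be the functions (6) with cutoff $\eta$, and put $\gamma_\eta=\int_{|\mathbf x|\le\eta}|\mathbf x|^2d\nu$, which tends to $0$ with $\eta$. Split each $U_k(\cdot)$ into $U_k(0)$ and an increment. The compensated sum of the terms $x_kU_k(0)$ converges as an $L^2$ martingale. The increments are absolutely summable because $U_k$ is Lipschitz. Thus $H$ exists, and
$$
|H(w)-H_\eta(w)|\le|N_\eta|+C(|w|+|w^\star|)\,Q_\eta,\qquad \mathbb EN_\eta^2+\mathbb EQ_\eta\le C\gamma_\eta, \tag{10}
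$$
where $N_\eta$ is the martingale remainder and $Q_\eta=\sum_{|\mathbf x_k|\le\eta}|\mathbf x_k|^2$. The same holds for $T$, with $|u|$ in place of $|w|+|w^\star|$.

Each summand in (6) is nonincreasing in $w$ or $u$. Hence $\widetilde W$ and $\widetilde U$ are well defined and nondecreasing, with Lipschitz constants $1/(\lambda+g\hat\Sigma)$ and $1/(\kappa+g\Sigma)$.

**One-point laws.** Let $\rho^{*\prime}_+$ be the right derivative of $\rho^*$. For $w\in\mathbb R$ and $u\in\mathcal I$,
$$
\widetilde W(h)\le w\iff h+H(w)\le\lambda w,\qquad \widetilde U(t)\le u\iff t+T(u)\le\rho^{*\prime}_+(u). \tag{11}
$$
For fixed $w$ or $u$, (6) evaluates each mark at a single point. So the left sides of (8) depend only on the one-point laws on its right sides. In particular, the update of a solution is again a solution.

**Continuity.** We give functions the locally uniform topology. Suppose that input laws converge weakly, with a common Lipschitz constant and bounded second moments at $0$. Suppose also that the scalar coefficients in (6) converge, and that $\kappa+g\Sigma$ stays bounded below. The finite sums $H_\eta,T_\eta$ then converge in law, and by (10) so do $H,T$. The equations (7) are uniformly strongly monotone, so the updates converge in law too.

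**Gaussian smoothing.** Let $V(t)=V_0(t+Z)$, where $V_0$ is a random nondecreasing function and $Z$ is an independent centred Gaussian with density $\phi$ and variance in $[c,C]$. Then $\partial_t\mathbb EV(t)=\mathbb E\int\phi(z-t)\,dV_0(z)$. Since $\phi$ is smooth and positive, we obtain two facts.

- **(S1)** If $V_0$ is bounded by $C$ or is $C$-Lipschitz, the first two derivatives of $\mathbb EV$ are bounded.
- **(S2)** Suppose that, for fixed $K,v>0$, we have $V_0(-K)\le-v$ and $V_0(K)\ge v$ with probability at least $1/2$. Then $\mathbb EV(0)^2$ and $\min_{|t|\le1}\partial_t\mathbb EV(t)$ are bounded below by a positive constant.

These facts apply to $\widetilde U$ given its type, since $\zeta\ge\Delta$. They apply to $\widetilde W$ when $g\hat q\in[c,C]$. By (11), the hypothesis of (S2) holds along any family in which $T(\pm v)$ is tight for some $\pm v\in\mathcal I$, respectively in which $H(\pm1)$ is tight.

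### A.2 Claim: all solutions give the same prediction

**Lemma A.1.** *Any two solutions of (8) have the same law of $(w^\star,W(0))$. If $\rho$ is smooth, they also have the same law of $U(0)$.*

*Proof.* We index the solutions by superscripts $1,2$ and write $\delta$ for the first minus the second.

**Step 1: an invariant coupling.** Let $L$ be a Lipschitz constant for both solutions and their updates. Consider pairs consisting of a law of $(w^\star,W^1,W^2)$ and a law of $(\beta,U^1,U^2)$. Let $\mathcal K$ be the set of such pairs in which all four functions are nondecreasing and $L$-Lipschitz, with the one-point laws of the respective solutions. This set is nonempty and convex. It is weakly compact by the Arzelà–Ascoli theorem.

Update both components together, using the same $w^\star$, type and Poisson points, with marks drawn from the joint laws. Take the Gaussian terms $\Xi^i$ of $H^i$ and $Z^i$ of $T^i$ with covariances
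$$
\mathbb E[\Xi^i\Xi^j]=\varsigma+\alpha g\,\mathbb E[U^i(0)U^j(0)],\qquad \mathbb E[Z^iZ^j\mid\beta,\Delta]=\Delta+\mathbb E[\mathbf k^i\cdot\Gamma\mathbf k^j],
$$
where $\mathbf k^i=(\beta w^\star,-W^i(0))$ and $\beta$ is held fixed in the last expectation. By A.1 this map sends $\mathcal K$ into itself, and the continuity argument given there applies to it unchanged. The Schauder–Tychonoff theorem gives a fixed point, which we use from now on.

**Step 2: two energy identities.** Put $w^i=\widetilde W^i(0)$ and $u^i=\widetilde U^i(0)$. Let $u_k^i$ and $w_l^i$ be the values taken by the marks in $H^i(w^i)$ and $T^i(u^i)$. Choose $M\geq1$ with $(1+\alpha)\nu(|\mathbf x|>M)<1$, and call a point *large* if $|\mathbf x|>M$. Subtracting the two versions of (7) gives
$$
\begin{aligned}
D_{\rm f}&:=\lambda(\delta w)^2=G_{\rm f}+S_{\rm f}+\sum_{k\ \rm large}x_k\,\delta u_k\,\delta w,\\
D_{\rm s}&:=\delta u\;\delta[T(u)]=G_{\rm s}+S_{\rm s}-\sum_{l\ \rm large}x_l\,\delta w_l\,\delta u .
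\end{aligned}\tag{12}
$$
Here
$$
G_{\rm f}=\delta w\;\delta[g_\star\hat mw^\star-g\hat\Sigma w+\Xi],\qquad G_{\rm s}=\delta u\;\delta[Z-g\Sigma u],
$$
and $S_{\rm f},S_{\rm s}$ collect the remaining points and the compensators. Since $T^i(u^i)\in\partial\rho^*(u^i)$, we have $D_{\rm s}\ge\kappa(\delta u)^2$.

**Step 3: the Gaussian terms cancel.** If $g=0$, both terms vanish. Otherwise, note that $\Xi^i$ enters (7) as a shift of $h$, and $Z^i$ as a shift of $t$. Gaussian integration by parts and the invariance of the coupling give
$$
\mathbb E[w^i\delta\Xi]=\alpha g\Sigma^i\,\mathbb E[u^i\delta u],\qquad \alpha\,\mathbb E[u^i\delta Z]=-\mathbb E\big[(g_\star\hat m^iw^\star-g\hat\Sigma^iw^i)\,\delta w\big].
$$
Taking differences in $i$ yields $\mathbb EG_{\rm f}+\alpha\mathbb EG_{\rm s}=0$.

**Step 4: the bounded points cancel.** We use the Mecke formula [24, Thm 4.1]. It expresses the expectation of a sum over Poisson points as the integral, against the intensity, of the expected summand with one extra point inserted.

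Insert a point $\mathbf x$ with an independent mark into either process. By invariance of the coupling, in both cases the root value and the value of the new mark solve
$$
w^i_{\mathbf x}=W^i(xu^i_{\mathbf x}),\qquad u^i_{\mathbf x}=U^i(\beta x^\star w^\star-xw^i_{\mathbf x}),
$$
where $(w^\star,W^1,W^2)$ and $(\beta,U^1,U^2)$ are independent and have the invariant laws. The map $w\mapsto W^i(xU^i(\beta x^\star w^\star-xw))$ is continuous and nonincreasing. Hence the solution is unique, and $|w^i_{\mathbf x}|\le|W^i(xU^i(\beta x^\star w^\star))|$. It follows that $w_{\mathbf x}^i$ and $u^i_{\mathbf x}$ are bounded in $L^2$, uniformly over $|\mathbf x|\le M$.

The points with $\eta<|\mathbf x|\le M$, together with the compensator, therefore contribute
$$
\alpha\int_{\eta<|\mathbf x|\le M}x\,\mathbb E[\delta u_{\mathbf x}\delta w_{\mathbf x}]\,d\nu+\alpha b_\eta\,\mathbb E[\delta u]\,\mathbb E[\delta w]
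$$
to $\mathbb ES_{\rm f}$, and the opposite amount to $\alpha\mathbb ES_{\rm s}$. By (10), what is left has $L^1$ norm $O(\sqrt{\gamma_\eta})$. To see this, use Cauchy–Schwarz for the terms in $N_\eta$, and the Mecke formula with the above $L^2$ bound for the terms in $Q_\eta$. Letting $\eta\downarrow0$ shows that $S_{\rm f},S_{\rm s}$ are integrable and $\mathbb ES_{\rm f}+\alpha\mathbb ES_{\rm s}=0$.

**Step 5: the large points cancel.** These terms need not be integrable, so we cancel them before taking expectations. Let a root vertex $o$ be a feature with probability $1/(1+\alpha)$ and a sample otherwise. Generate the marks of its large points by the joint update, and continue recursively along large points only. This is a subcritical branching process, so it produces a finite tree $\mathcal T$. Expanding to any fixed depth preserves the law of the data at the root, and hence so does the full expansion.

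Each vertex carries its own $w^\star$ or type, Gaussian terms and bounded marked points. Propagate the values outward from the root. For each $i$, the resulting values satisfy at every vertex the equation (7) with zero shift, in which the large points are all the neighbours of that vertex in $\mathcal T$. This finite system is a strongly monotone map plus a skew-symmetric linear map. Its solution is therefore unique, and does not depend on which vertex is the root.

Thus (12) holds at every vertex. Each edge appears in it twice, with opposite signs, so
$$
\sum_{v\in\mathcal T}D_v=\sum_{v\in\mathcal T}(G_v+S_v).
$$
The marked tree is unimodular, being the local limit of a bipartite Erdős–Rényi graph with independent marks. The mass-transport principle [22] gives $\mathbb EY_o=\mathbb E[|\mathcal T|^{-1}\sum_vY_v]$ for every nonnegative or integrable vertex function $Y$ that does not depend on the choice of root. Consequently
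$$
\mathbb ED_{\rm f}+\alpha\mathbb ED_{\rm s}=\mathbb E[G_{\rm f}+S_{\rm f}]+\alpha\mathbb E[G_{\rm s}+S_{\rm s}]=0 .
$$
Hence $\delta w=0$ and $\kappa\,\delta u=0$ almost surely. ∎

### A.3 Claim: the minimiser does not localise

In this section and the next, $\rho$ is smooth and $\varsigma>0$. Put $\hat u_i=\rho'(y_i-X_i\hat w)$. The optimality conditions are $\lambda\hat w=f+X^\top\hat u$ and $y_i-X_i\hat w\in\partial\rho^*(\hat u_i)$. Comparing them for two values of $(y,f)$ gives
$$
\lambda\|\delta\hat w\|^2+\kappa\|\delta\hat u\|^2\le\delta f\cdot\delta\hat w+\delta y\cdot\delta\hat u . \tag{13}
$$
So $(y,f)\mapsto(\hat w,\hat u)$ is Lipschitz, with a constant that does not depend on $X$.

**Lemma A.2.** *The variables $\hat w_1^2$ and $\hat u_1^2$ are uniformly integrable as $d\to\infty$.*

*Proof for Lipschitz losses.* Here $|\hat u_i|\le a$, so only $\hat w$ needs an argument. Join row $i$ to column $j$ when $|\mathbf x_{ij}|>M$. By (4), we can choose $M$ so that the exploration of this graph is dominated by a subcritical branching process. The size of the component $\mathcal C_v$ of a vertex $v$ is then tight. Given the graph, the cells that are not edges are independent and bounded, with means and second moments $O(1/d)$.

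Fix a component, with rows $I$ and columns $J$. Let $\mathcal R$ be the perturbed risk, and $\mathcal R_0$ the same risk without the rows in $I$. Let $w^0$ minimise $\mathcal R_0$ subject to $w_J=c_0w_J^\star$, and let $u^0$ be its vector of scores. The gradient of $\mathcal R_0$ at $w^0$ is supported on $J$, with entries
$$
z_j=\lambda c_0w^\star_j-f_j-\sum_{i\notin I}x_{ij}u_i^0 .
$$
By strong convexity, and because $\rho\ge0$,
$$
\mathcal R_0(w^0)+\tfrac\lambda4\|\hat w-w^0\|^2-\tfrac1\lambda\|z\|^2\le\mathcal R_0(\hat w)\le\mathcal R(\hat w)\le\mathcal R(w^0).
$$
Therefore
$$
\sum_{j\in J}\hat w_j^2\le\sum_{v\in I\cup J}Y_v,\qquad Y_j=C(z_j^2+w_j^{\star2}),\quad Y_i=C\rho(y_i-X_iw^0). \tag{14}
$$

We check that the $Y_v$ are uniformly integrable.

For a column $j\in J$, let $u^{00}$ be defined like $u^0$ but with the cells of column $j$ set to zero. Put $Q=\sum_{i\notin I}|\mathbf x_{ij}|^2$. None of these cells is an edge, so all moments of $Q$ are bounded. By (13),
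$$
\Big|\sum_{i\notin I}x_{ij}u_i^0\Big|\le\Big|\sum_{i\notin I}x_{ij}u_i^{00}\Big|+C|w_j^\star|\,Q .
$$
Given the graph, $u^{00}$ is independent of these cells, and its entries are bounded by $a$. Rosenthal's inequality then bounds $z_j$ in $L^4$.

For a row $i\in I$,
$$
\rho(y_i-X_iw^0)\le\rho(y_i-c_0X_iw^\star)+a\,|X_i(w^0-c_0w^\star)| .
$$
The first term is controlled by (A2). The second involves only the cells $(i,j)$ with $j\notin J$. These are not edges, and given the graph they are independent of $(w^0,w^\star)$. Its second moment is thus at most $C\,\mathbb E\|w^0-c_0w^\star\|^2/d$. This is bounded, by (A2) and the inequality $\mathcal R_0(w^0)\le\mathcal R_0(c_0w^\star)$.

Summing (14) over components gives
$$
\sum_j(\hat w_j^2-K)_+\le\sum_v\big(Y_v-K/|\mathcal C_v|\big)_+ .
$$
The expectation of each term on the right tends to zero as $K\to\infty$, uniformly in $d$. Exchangeability of the columns completes the argument.

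*Proof for the square loss.* Write $y'=y-c_0Xw^\star=Bw^\star+e$, with $B_{ij}=\beta_ix^\star_{ij}-c_0x_{ij}$. The vector $(\hat w-c_0w^\star,\hat u)$ is the image of $(y',f-\lambda c_0w^\star)$ under a linear map that depends only on $X$. By (13) this map has bounded norm.

Split $B=B'+B''$ according to whether $|\mathbf x_{ij}|\le M$ or not. By (A2) and (4),
$$
\tfrac1n\mathbb E\|B''w^\star\|^2\le\mathbb E\big[y_1'^2\,;\ \max_j|\mathbf x_{1j}|>M\big]\to0\qquad(M\to\infty),
$$
uniformly in $d$.

Given the cells and types, the rest of the input is centred Gaussian. The fourth moments of the coordinates of its image therefore sum to at most $C\big(d+\operatorname{tr}(B'B'^\top)^2\big)$. This has expectation at most $C_Md$. Indeed, given the types, the mean of $B'$ has bounded operator norm by (4). For the centred matrix, the expected trace is at most the sum of the fourth moments of the row and column norms.

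By exchangeability, each coordinate is thus the sum of a variable bounded in $L^4$ and a variable arbitrarily small in $L^2$. ∎

### A.4 Theorem 4.1: the cavity step

**Lemma A.3.** *For smooth $\rho$ and $\varsigma>0$, equations (8) have a solution. The empirical laws of $(w_j^\star,\hat w_j)$ and of $\hat u_i$ converge in probability, in $\mathcal W_2$, to the laws of $(w^\star,W(0))$ and $U(0)$.*

*Proof.* The *state* of sample $i$ is $((\beta_i,\Delta_i),e_i,\hat u_i)$, and the state of feature $j$ is $(w_j^\star,f_j,\hat w_j)$. We write either one as $\omega=(\tau,e,v)$. It consists of a mark $\tau$, a Gaussian input $e$ of variance $\Delta$ (equal to $\varsigma$ for features), and a value $v$. Put
$$
L_\omega(t)=\exp\Big(\frac{te}\Delta-\frac{t^2}{2\Delta}\Big).
$$
Let $\mathsf M_d$ be the pair of empirical laws of the sample states and the feature states. An integral against this pair uses the component of the relevant kind.

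**Step 1: limit objects.** Let $U_1(t)$ be the value of $\hat u_1$ when $e_1$ is increased by $t$. Let $W_1(h)$ be the value of $\hat w_1$ when $f_1$ is increased by $h$. By (13), both are nondecreasing and uniformly Lipschitz.

By Lemma A.2, every subsequence has a further subsequence along which $\mathsf M_d$, these two functions, and their marks and inputs converge jointly in law. Call the limits $\mathsf M$, $U$ and $W$. We will show that, almost surely, the conditional laws of $(\beta,U)$ and $(w^\star,W)$ given $\mathsf M$ solve (8).

Write $\omega(t)=(\tau,e+t,U(t))$, or the analogue with $W$. For continuous compactly supported $\varphi$,
$$
\mathbb E\big[\varphi(\omega(t))\mid\mathsf M\big]=\int\varphi(\omega)L_\omega(t)\,\mathsf M(d\omega). \tag{15}
$$
To prove this, test against a bounded Lipschitz function of $\mathsf M_d$. By (13), shifting one input changes $\mathsf M_d$ by $o(1)$. The shift of a Gaussian variable has likelihood ratio $L_{\omega_1}(t)$. Exchangeability then replaces $\varphi(\omega_1)L_{\omega_1}(t)$ by its empirical average, and we pass to the limit. By continuity, (15) holds almost surely for all $t$ at once.

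The measure $\mathsf M$ has finite second moments, and its marginal on $(\tau,e)$ is the original law. We may therefore extend (15) to functions of linear growth and differentiate at $t=0$. The derivatives in (5) exist and equal
$$
\hat m=\alpha\!\int\!\frac{\beta eu}\Delta\,d\mathsf M,\qquad\hat\Sigma=\alpha\!\int\!\frac{eu}\Delta\,d\mathsf M,\qquad\Sigma=\int\!\frac{fw}\varsigma\,d\mathsf M. \tag{16}
$$

**Step 2: freezing one variable.** We fix either $w_1=w$ or $u_1=u\in\mathcal I$, and condition on the mark of that site. Call the problem with this column or row deleted, from both teacher and student, the *reduced system*. Let $\mathbf x_i$ be the deleted cells, indexed by the sites of the opposite kind.

The optimality conditions for the unfrozen variables are those of the reduced system with inputs $\tilde e_i=e_i+\mathbf x_i\cdot\mathbf p(\tau_i)$. The table defines $\mathbf p$, a linear function $\mathbf k$ of the state, and the limiting ratio $r$ of the number of these sites to $d$.

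| Frozen variable | Sites $i$ | $\mathbf p$ | $\mathbf k$ | $r$ |
|---|---|---|---|---|
| $w_1=w$ | samples | $(\beta_iw_1^\star,\,-w)$ | $(0,\,u_i)$ | $\alpha$ |
| $u_1=u$ | features | $(0,\,u)$ | $(\beta_1w_i^\star,\,-w_i)$ | $1$ |

Let $\omega_i$ be the states in the reduced system, and $\tilde\omega_i$ the states with inputs $\tilde e$. Put
$$
F=\sum_i\mathbf x_i\cdot\mathbf k(\tilde\omega_i).
$$
The optimality condition of the frozen variable is monotone, so
$$
W_1(h)\le w\iff h+f_1+F\le\lambda w,\qquad U_1(t)\le u\iff t+e_1+F\le\rho^{*\prime}_+(u), \tag{17}
$$
in the two cases respectively. The input $f_1$ or $e_1$ of the frozen site is independent of $F$ and of the reduced system.

By (4), $\sum_i|\mathbf x_i|^2$ is tight. By (13), the frozen and reduced state vectors are then at Euclidean distance $O_{\mathbb P}(1)$. The same holds for the full system, which is the one frozen at the tight value $\hat w_1$ or $\hat u_1$. All three systems thus have the same limit $\mathsf M$. Moreover, by Lemma A.2,
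$$
\varepsilon_K:=\frac1d\sum_i|\omega_i|^2\,1\{|\omega_i|>K/2\}\to0
$$
in probability, as $d\to\infty$ and then $K\to\infty$.

**Step 3: truncation.** Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\mathbf k_K(\omega)=\mathbf k(\omega)\chi(|\omega|/K)$, and define $F_K$ like $F$ with $\mathbf k_K$ in place of $\mathbf k$. The functions $\mathbf k_K$ are Lipschitz uniformly in $K$. When $\|\tilde\omega-\omega\|\le K/2$,
$$
|F-F_K|\le\Big|\sum_i\mathbf x_i\cdot(\mathbf k-\mathbf k_K)(\omega_i)\Big|+C\|\tilde\omega-\omega\|\Big(\sum_i|\mathbf x_i|^21\{|\omega_i|>K/2\}\Big)^{1/2}.
$$
Condition on the reduced system, which is independent of the $\mathbf x_i$, and use (4). The probability that some site with $|\omega_i|>K/2$ has $|\mathbf x_i|>1$ is $O(\varepsilon_K)$. With cells of norm greater than $1$ omitted, the first sum has second moment $O(\varepsilon_K)$ and the second has mean $O(\varepsilon_K)$. So $F-F_K\to0$ in probability, as $d\to\infty$ and then $K\to\infty$.

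**Step 4: the law of the cavity field.** Let $\mathcal F$ be generated by the data of the reduced system, with the inputs $e$ replaced by $\tilde e$. The states $\tilde\omega_i$ are $\mathcal F$-measurable. By Bayes' rule, given $\mathcal F$ the cells $\mathbf x_i$ are still independent, with laws proportional to $L_{\tilde\omega_i}(\mathbf x\cdot\mathbf p)\,P_d(d\mathbf x)$. Hence, exactly,
$$
\mathbb E\big[\mathrm e^{\mathrm i\theta F_K}\mid\mathcal F\big]=\prod_i\Big(1+\frac{\psi_d(\tilde\omega_i)}d\Big),\qquad
\psi_d(\omega)=\frac{\int\big(\mathrm e^{\mathrm i\theta\mathbf x\cdot\mathbf k_K(\omega)}-1\big)L_\omega(\mathbf x\cdot\mathbf p)\,\nu_d(d\mathbf x)}{\int L_\omega(\mathbf x\cdot\mathbf p)\,P_d(d\mathbf x)} .
$$

The function $\psi_d$ vanishes for $|\omega|>2K$. For $|\omega|\le2K$, the integrands are uniformly bounded and form a compact family in $C^2_{\rm loc}$. So the denominator tends to $1$ uniformly, and by (3) and (4), $\psi_d$ converges uniformly to a continuous function $\psi$. The product therefore converges, jointly with $\mathsf M_d$, to $\exp(r\int\psi\,d\mathsf M)$. By (3) and (15),
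$$
\begin{aligned}
\int\psi\,d\mathsf M={}&\int\Big[\mathrm i\theta\,\mathbf b\cdot\mathbf k_K-\frac{\theta^2}2\mathbf k_K\cdot\Gamma\mathbf k_K+\mathrm i\theta\,\frac e\Delta\,\mathbf k_K\cdot\Gamma\mathbf p\Big]d\mathsf M\\
&+\int\mathbb E\Big[\mathrm e^{\mathrm i\theta\mathbf x\cdot\mathbf k_K(\omega(\mathbf x\cdot\mathbf p))}-1-\mathrm i\theta\,\mathbf x\cdot\mathbf k_K(\omega(0))1_{|\mathbf x|\le1}\ \Big|\ \mathsf M\Big]\nu(d\mathbf x).
\end{aligned}
$$
Since $\omega(\cdot)$ is Lipschitz and $\omega(0)$ is square integrable, the last integrand is $O(\min(1,|\mathbf x|^2))$ uniformly in $K$. We let $K\to\infty$ by dominated convergence.

By (16), the third term in the first bracket, multiplied by $r$, becomes $\mathrm i\theta(g_\star\hat mw_1^\star-g\hat\Sigma w)$ in the first case and $-\mathrm i\theta g\Sigma u$ in the second. The second term gives the Gaussian variances $g\hat q$ and $\zeta-\Delta$. The remaining terms are the characteristic exponents of the compensated sums in (6). Thus, given $\mathsf M$ and the frozen mark, the limit of $f_1+F$ has the law of $H(w)$, and the limit of $e_1+F$ has the law of $T(u)$.

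**Step 5: conclusion.** These two laws have no atoms. We may therefore pass to the limit in (17), for countable dense sets of arguments that avoid the atoms of $W(h)$ and $U(t)$. Comparison with (11) shows that (8) holds almost surely.

By Lemma A.1, the marginals of $\mathsf M$ on $(w^\star,w)$ and on $u$ are deterministic and do not depend on the subsequence. Lemma A.2 upgrades weak convergence to convergence in $\mathcal W_2$. ∎

### A.5 Theorem 4.1: removing the perturbations

Let $\hat w^{(k)}$ be the minimiser for $\varsigma=1/k$ and the loss $\rho_k$, where we take $\rho_k=\rho$ if $\rho$ is smooth. In the nonsmooth case, $\rho_k$ is a Moreau envelope of $\rho$, so $\rho_k\ge0$ and $0\le\rho-\rho_k\le a^2/(2k)$. In particular (A2) holds for $\rho_k$. Strong convexity gives
$$
\|\hat w^{(k)}-\hat w\|\le\frac{\|f\|}\lambda+a\sqrt{\frac n{\lambda k}}, \tag{18}
$$
where the last term is absent for smooth $\rho$. The limit laws $\pi_k$ given by Lemma A.3 therefore form a Cauchy sequence in $\mathcal W_2$. The empirical law of $(w_j^\star,\hat w_j)$ converges to their limit $\pi$, which proves part 1. Part 3 follows from (18) with $f=0$, once part 2 is known.

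For part 2, by Lemma A.1 it suffices to construct one solution at $\varsigma=0$ whose law of $(w^\star,W(0))$ is $\pi$. Take a solution for each $k$ and replace it by its update. We collect bounds that are uniform in $k$.

- The functions $W$ are $1/\lambda$-Lipschitz, so $\Sigma\le1/\lambda$.
- The variables $W(0)^2$ are uniformly integrable, because $\pi_k$ converges in $\mathcal W_2$. So are the $U(0)^2$: they are bounded for Lipschitz losses, and for the square loss the laws of $U(0)$ are Cauchy in $\mathcal W_2$ by (13).
- By (S1), the functions $\mathbb E[U(t)\mid\beta]$ have bounded first and second derivatives. Hence $\hat m$ and $\hat\Sigma$ are bounded.
- For fixed arguments, $T(u)$ and $H(w)$ are tight. The finitely many terms with $|\mathbf x|>1$ are tight. Given the fresh mark, the other terms together with the compensator have bounded mean and variance, by the preceding bounds.

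If $g>0$, then (S2) applied to $U$ gives $\hat q\ge c$. Next, (S1) and (S2) applied to $W$ show that $\mathbb EW(h)$ has a bounded second derivative and that $\Sigma\ge c$. In both cases of part 2 we conclude that $\kappa+g\Sigma\ge c$, so the functions $U$ also have a common Lipschitz constant.

Extract weak limits of the two laws. The moments in (5) converge to those of the limit by uniform integrability. The derivatives that are needed converge because the second derivatives are bounded. The extra term $u/k$ in $\partial\rho_k^*$ can be absorbed into $T$, and it vanishes in the limit. By the continuity statement of A.1, the limit solves (8). ∎

### A.6 Theorem 5.1: large sample complexity limit

**A bound on the norm.** Comparing the risk at $\hat w$ with the risk at $0$, and using $\rho(r)\ge c|r|-C$, gives $\|X\hat w\|_1\le Cn$ with probability tending to one. For $\|w\|^2=d$, Jensen's inequality gives $\mathbb E|X_1w|\ge\sqrt{2/\pi}$. By symmetrisation and contraction,
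$$
\mathbb E\sup_{\|w\|^2=d}\Big|\tfrac1n\|Xw\|_1-\mathbb E|X_1w|\Big|\le4\sqrt{\frac{d\;\mathbb E\|X_1\|^2}{n}}\le\frac C{\sqrt\alpha}.
$$
So for large $\alpha$, with probability at least $1/2$, we have $\|Xw\|_1\ge n\|w\|/(2\sqrt d)$ for all $w$. Since $\|\hat w\|^2/d$ converges in probability to the constant $q$, it follows that $q\le C$ uniformly in large $\alpha$.

**The limit equation.** For each $\alpha$, take a solution and replace it by its update. Since $q\le C$ and $\lambda\ge c$, the variables $T(u)$ are tight for each fixed $u$. Also $\mathbb EU(0)^2\le C$; for the square loss this follows from $|\widetilde U(0)|\le|T(0)|$.

By (S1) and (S2), the derivative of $\mathbb E[U(t)\mid\beta]$ is at most $C$ everywhere and at least $c$ on $[-1,1]$. Recall that $\beta\ge0$ and that $\beta=1$ with positive probability. Every sequence $\alpha\to\infty$ thus has a subsequence along which
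$$
\frac{\hat m}\alpha\to\hat m_0>0,\qquad\frac{\lambda+\hat\Sigma}\alpha\to D\in(0,\infty),\qquad \mathbb EU(t)\to\bar U(t)\ \text{ locally uniformly}.
$$
The function $\bar U$ is nondecreasing, and strictly increasing on $[-1,1]$.

For fixed $w$, the variable $\alpha^{-1}\sum_kx_kU_k(-x_kw)$ has variance $O(1/\alpha)$. By the symmetry of $\mu$, its mean tends to $-\Psi(w)$, with $\Psi$ as in (9). Since $\hat q=O(\alpha)$,
$$
\alpha^{-1}\big(\lambda w-H(w)\big)\to Dw+\Psi(w)-\hat m_0w^\star\quad\text{in }L^2 .
$$
Both sides are strictly increasing in $w$. Hence $\widetilde W(0)\to s(w^\star)$ in probability, where $s$ is the increasing bijection of $\mathbb R$ defined by (9). The convergence also holds in $L^2$, because $|\widetilde W(0)|\le|H(0)|/(\lambda+\hat\Sigma)$ and the right side converges in $L^2$. Therefore
$$
\frac m{\sqrt q}\to\frac{\mathbb E[w^\star s(w^\star)]}{\sqrt{\mathbb E[s(w^\star)^2]}}\in(0,1].
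$$
By the equality case of Cauchy–Schwarz, this limit is $1$ exactly when $s$ is linear, that is, when $\Psi$ is linear.

**The two cases.** For a Lipschitz loss, $|\bar U|\le a$, so $\Psi$ is bounded. For $w>0$,
$$
\Psi(w)=\frac p2\int x\big[\bar U(xw)-\bar U(-xw)\big]\mu(dx)>0 .
$$
A bounded nonzero function is not linear, so every subsequential limit of $m/\sqrt q$ lies in $(0,1)$.

For the square loss, $W$ is Lipschitz with constant $1/(\lambda+\hat\Sigma)=O(1/\alpha)$. The Lipschitz constant of $T$ then tends to zero in probability, and (7) gives $\widetilde U(t)-\widetilde U(0)\to t$. This difference is bounded by $|t|$, so $\bar U(t)=\bar U(0)+t$. Hence $\Psi(w)=pw\int x^2d\mu$ is linear, and $m/\sqrt q\to1$. ∎
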